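# A short convergence proof for viscosity methods for a system of variational inequalities with a split feasibility constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao proposed four regularized viscosity algorithms in Hilbert space. Each seeks a point that solves a system of variational inequalities with inverse strongly monotone operators, solves a split feasibility problem, and is fixed by a strict pseudocontraction. Assuming that such a point exists and that the parameters obey certain control conditions, they showed that each algorithm converges strongly to a specified solution if and only if a residual tends to zero. We give one short, self-contained proof of all four theorems. It uses no preliminary boundedness or asymptotic regularity of the iterates, and none of the sequence lemmas of Suzuki, Xu and Maingé. It also shows that, under Ceng and Yao's hypotheses, the residual always tends to zero. This remains true if their conditions on successive differences of the parameters are omitted and the contraction constant is any number in $[0,1)$.

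**AMS Subject Classification:** 47H05; 47H09; 47J25; 49J40

**Keywords:** viscosity approximation; system of variational inequalities; split feasibility problem; strict pseudocontraction; strong convergence

## 1 Introduction

Let $C$ and $D$ be nonempty closed convex sets in real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, respectively. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, $\operatorname{Fix}(V)$ for the fixed point set of a mapping $V$, and $\rightharpoonup$ for weak convergence.

Given $B_1,B_2:C\to\mathcal H_1$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [1] asks for $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \mu_1B_1y^*+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\
\langle \mu_2B_2x^*+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

By the characterization (2.1) of projections, these inequalities say that $x^*=P_C(y^*-\mu_1B_1y^*)$ and $y^*=P_C(x^*-\mu_2B_2x^*)$. Thus, as observed in [1], solving (1.1) amounts to finding a point of

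$$
\Xi=\operatorname{Fix}(G),\qquad G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).
$$

Given a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split feasibility problem of Censor and Elfving [2] asks for a point of $\Gamma=\{x\in C:Ax\in D\}$. Byrne's CQ step [3], regularized as in Xu [4], is the mapping

$$
T_nx=P_C\bigl(x-\lambda_n(A^*(I-P_D)Ax+\alpha_nx)\bigr),\qquad \lambda_n>0,\quad \alpha_n\ge0 .
$$

Building on [5, 6], Ceng and Yao [7] combined $G$ and $T_n$ with Moudafi's viscosity version [8] of Halpern's method [9]. We shall work under the following part of their assumptions. The terminology is recalled in Section 2.

**(H)** $B_i$ is $\nu_i$-inverse strongly monotone and $0<\mu_i<2\nu_i$ for $i=1,2$; $S:C\to C$ is a $k$-strict pseudocontraction; $Q:C\to C$ is Lipschitz with constant $\rho\in[0,1)$; and $\Omega=\operatorname{Fix}(S)\cap\Xi\cap\Gamma$ is nonempty.

The parameters $\alpha_n\ge0$, $\lambda_n>0$ and $\sigma_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy:

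- **(C1)** $\sum_n\alpha_n<\infty$;
- **(C2)** $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;
- **(C3)** $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$;
- **(C4)** $\liminf_n\beta_n>0$ and $\liminf_n\delta_n>0$;
- **(C5)** $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2/\|A\|^2$, where $2/0=\infty$.

In this notation, their first theorem reads as follows.

**Theorem CY** (see [7, Theorem 3.1]). *Assume* (H) *and* (C1)–(C5)*. Assume also that $\rho<\frac12$, $\alpha_n>0$, $\lambda_n<2/\|A\|^2$ and*

$$
\lambda_{n+1}-\lambda_n\to0,\qquad \frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0. \tag{1.2}
$$

*Starting from $x_0\in C$, define*

$$
z_n=Gx_n,\qquad y_n=\sigma_nQx_n+(1-\sigma_n)T_nz_n,\qquad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n .
$$

*These three sequences converge strongly to the point $\bar x=P_\Omega Q\bar x$ exactly when $\|y_n-z_n\|\to0$, and the pair $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves* (1.1).

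Theorems 3.2, 4.1 and 4.2 of [7] are analogous criteria for three other algorithms. Each is proved in six steps, using Suzuki's lemma [10] to obtain $x_{n+1}-x_n\to0$, a maximal monotone operator to locate weak cluster points, and Xu's lemma [11] to conclude.

A short proof of the earlier theorem of [1] appears in [12], but we know of no published simplification of the theorems of [7]. The closest general technique is the two-case argument of Maingé [13]. Aoyama, Kimura and Kohsaka [14] used it for Halpern's method with a sequence of mappings and no conditions on successive differences; see [15, 16] for related results, including viscosity versions. In that approach one first bounds the iterates, then handles one case by Xu's lemma and the other by Maingé's lemma on indices. The sequence lemmas of [17, 18] package the two cases. For Halpern's method in $\mathbb R^m$, Barros *et al.* [19] recently used a lemma on level crossings.

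In this paper we prove strong convergence of all four algorithms under (H) and (C1)–(C5), with one further condition on the extra weight in Algorithm 4.1. We show that, outside any ball about $\bar x$, the distance to $\bar x$ eventually falls at each iteration by at least a fixed multiple of $\sigma_n$, up to a summable error. This takes one recursive inequality and one subsequence, and there are no cases.

The ingredients have precedents. The principle that a small loss of distance forces a small displacement goes back to Bruck and Reich [20]. Examining the indices at which the distance fails to decrease is Maingé's idea [13]. Descent outside a ball appears in Yamada and Ogura's analysis of the hybrid steepest descent method [21]. Our contribution is to combine them through the inequality (3.4) and the index set (3.5).

## 2 Preliminaries

We assume (H) and (C1)–(C5) from now on. We use Banach's contraction principle, weak sequential compactness of balls, weak closedness of closed convex sets, and the following properties of a projection:

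$$
u=P_Kx\iff u\in K\ \text{ and }\ \langle x-u,y-u\rangle\le0\quad\forall y\in K, \tag{2.1}
$$

$$
\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle. \tag{2.2}
$$

The estimates in this section are of a standard kind (*cf.* [3, 20, 22]), and we prove them in full.

**Definition 2.1.** A mapping $F:C\to\mathcal H_1$ is *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if

$$
\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2,\qquad\forall x,y\in C.
$$

A mapping $V:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

$$
\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2,\qquad\forall x,y\in C.
$$

Expanding the square shows that the latter condition holds exactly when $I-V$ is $\frac{1-k}{2}$-ism.

**Lemma 2.1.** *Let $F:C\to\mathcal H_1$ be $\nu$-ism.*

(i) *The zero set of $F$ is closed and convex. If $a_n\in C$, $a_n\rightharpoonup \hat x$ and $Fa_n\to0$, then $F\hat x=0$.*

(ii) *If $\mu>0$ and $U=P_C(I-\mu F)$, then for all $x,y\in C$,*

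$$
\|Ux-Uy\|^2+\Bigl(1-\frac{\mu}{2\nu}\Bigr)\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2 .
$$

*Proof.* (i) A point $z\in C$ is a zero of $F$ if and only if $\langle Fx,x-z\rangle\ge\nu\|Fx\|^2$ for every $x\in C$; for sufficiency, take $x=z$. Each of these conditions is closed and convex in $z$. For the second assertion, $\hat x\in C$ and

$$
\nu\|Fa_n-F\hat x\|^2\le\langle Fa_n-F\hat x,a_n-\hat x\rangle\to0 .
$$

(ii) Put $h=x-y$, $h'=Ux-Uy$ and $g=Fx-Fy$. By (2.2), $\|h'\|^2\le\langle h-\mu g,h'\rangle$. Since $\langle g,h\rangle\ge\nu\|g\|^2$, we get

$$
\begin{aligned}
\|h'\|^2+\|h-h'\|^2-\|h\|^2&=2\langle h'-h,h'\rangle\le-2\mu\langle g,h'\rangle\\
&\le2\mu\|g\|\|h-h'\|-2\mu\nu\|g\|^2\le\frac{\mu}{2\nu}\|h-h'\|^2 .\qquad\square
\end{aligned}
$$

Apply (ii) to the two factors of $G$, add the resulting inequalities, and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. With $\kappa=\frac12\min_i(1-\frac{\mu_i}{2\nu_i})>0$, this gives

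$$
\|Gx-Gy\|^2+\kappa\|(I-G)x-(I-G)y\|^2\le\|x-y\|^2 . \tag{2.3}
$$

In particular $G$ is nonexpansive, so Lemma 2.1(i) applies to $I-G$ as well as to $I-S$. Since $\Gamma$ is closed and convex, so is $\Omega$. The contraction $P_\Omega Q$ therefore has a unique fixed point $\bar x$, and by (2.1),

$$
\langle Q\bar x-\bar x,z-\bar x\rangle\le0,\qquad\forall z\in\Omega. \tag{2.4}
$$

For the rest of the paper we put

$$
d(x)=\|x-\bar x\|,\qquad \varepsilon_n=\lambda_n\alpha_n\|\bar x\| .
$$

By (C1) and (C5), $\sum_n\varepsilon_n<\infty$.

**Lemma 2.2.** *For all sufficiently large $n$ and all $x\in C$,*

$$
d(Gx)\le d(x),\qquad d(T_nx)\le d(x)+\varepsilon_n. \tag{2.5}
$$

*Suppose further that $a_n\in C$, $a_n\rightharpoonup\hat x$ and $d(a_n)\to r$ along an infinite set of indices. Along that set:*

(i) *if $d(Ga_n)\to r$, then $Ga_n-a_n\to0$ and $\hat x\in\Xi$;*

(ii) *if $d(T_na_n)\to r$, then $T_na_n-a_n\to0$ and $\hat x\in\Gamma$.*

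*Proof.* The assertions about $G$ follow from (2.3) with $y=\bar x$ and Lemma 2.1(i).

For $x\in C$ let $g(x)=Ax-P_DAx$. Since $A\bar x\in D$, (2.1) gives $\langle A^*g(x),x-\bar x\rangle\ge\|g(x)\|^2$. Put $\omega_n=1-\lambda_n\alpha_n$. By (C1) and (C5), there is $\kappa'>0$ such that $\omega_n\in[0,1]$ and $\lambda_n(2\omega_n-\lambda_n\|A\|^2)\ge\kappa'$ for large $n$. As $P_C$ is nonexpansive and fixes $\bar x$, for these $n$ we have

$$
d(T_nx)\le\|\omega_n(x-\bar x)-\lambda_nA^*g(x)\|+\varepsilon_n\le\bigl(d(x)^2-\kappa'\|g(x)\|^2\bigr)^{1/2}+\varepsilon_n ,
$$

where the second inequality comes from expanding the square of the norm. This proves (2.5), and in (ii) it forces $g(a_n)\to0$. Hence

$$
\|T_na_n-a_n\|\le\lambda_n\|A^*g(a_n)+\alpha_na_n\|\to0 .
$$

The points $Aa_n-g(a_n)$ lie in $D$ and converge weakly to $A\hat x$, so $\hat x\in\Gamma$. $\square$

## 3 Convergence of the relaxed viscosity methods

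We keep the numbering of the algorithms in [7]. Each starts from an arbitrary $x_0\in C$, and all its iterates lie in $C$.

**Algorithm 3.1.**

$$
z_n=Gx_n,\qquad y_n=\sigma_nQx_n+(1-\sigma_n)T_nz_n,\qquad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n .
$$

**Algorithm 3.2.**

$$
z_n=T_nx_n,\qquad y_n=\sigma_nQx_n+(1-\sigma_n)Gz_n,\qquad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n .
$$

**Theorem 3.1.** *Assume* (H) *and* (C1)–(C5)*. For either of Algorithms 3.1 and 3.2, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\bar x=P_\Omega Q\bar x$. The pair $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves* (1.1).

*Proof.* The last assertion holds because $\bar x\in\Xi$. After discarding finitely many indices, we may assume that (2.5) holds for all $n$ and that $\beta_n,\delta_n\ge c>0$. Then also $1-\beta_n\ge c$.

Let $v_n=T_nz_n$ in Algorithm 3.1 and $v_n=Gz_n$ in Algorithm 3.2. With $t_n=\delta_n/(1-\beta_n)$, both algorithms take the form

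$$
y_n=\sigma_nQx_n+(1-\sigma_n)v_n,\qquad w_n=y_n-t_n(y_n-Sy_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)w_n. \tag{3.1}
$$

By (C2), $c\le t_n\le1-k$. Thus $w_n\in C$, and Lemma 2.1(ii) with $F=I-S$ and $\mu=t_n$ gives

$$
d(w_n)\le d(y_n). \tag{3.2}
$$

*Step 1. The points $v_n$ have the following properties.*

(a) *$d(v_n)\le d(x_n)+2\varepsilon_n$.*

(b) *If $x_n\rightharpoonup\hat x$, $d(x_n)\to r$ and $d(v_n)\to r$ along an infinite set of indices, then $v_n-x_n\to0$ along that set, and $\hat x\in\Xi\cap\Gamma$.*

By (2.5),

$$
d(v_n)\le d(z_n)+\varepsilon_n\le d(x_n)+2\varepsilon_n. \tag{3.3}
$$

This proves (a), and shows that $d(z_n)\to r$ in (b). Apply Lemma 2.2 to the passage from $x_n$ to $z_n$. It gives $z_n-x_n\to0$, so $z_n\rightharpoonup\hat x$. Apply it again to the passage from $z_n$ to $v_n$ to get $v_n-z_n\to0$. One passage uses $G$ and the other uses $T_n$, so $\hat x\in\Xi\cap\Gamma$.

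*Step 2. A recursive inequality.*

Let $e_n=(y_n-\bar x)/d(y_n)$, with $e_n=0$ if $y_n=\bar x$, and put

$$
\Delta_n=(1-\rho)d(x_n)-\langle Q\bar x-\bar x,e_n\rangle .
$$

By (3.1) and (a),

$$
\begin{aligned}
d(y_n)=\langle y_n-\bar x,e_n\rangle&\le(1-\sigma_n)d(v_n)+\sigma_n\rho\,d(x_n)+\sigma_n\langle Q\bar x-\bar x,e_n\rangle\\
&\le d(x_n)-\sigma_n\Delta_n+2\varepsilon_n .
\end{aligned}
$$

By (3.1) and (3.2), $d(x_{n+1})\le\beta_nd(x_n)+(1-\beta_n)d(y_n)$. Setting $s_n=(1-\beta_n)\sigma_n$ and $b_n=d(x_n)+2\sum_{j\ge n}\varepsilon_j$, we obtain

$$
b_{n+1}\le b_n-s_n\Delta_n. \tag{3.4}
$$

*Step 3. For every $\eta>0$, the following set is finite:*

$$
J=\bigl\{n:\ b_{n+1}>\max\{2\eta,\ b_n-(1-\rho)\eta s_n\}\bigr\}. \tag{3.5}
$$

For $n\in J$, (3.4) gives $s_n\Delta_n<(1-\rho)\eta s_n$. Hence $s_n>0$ and

$$
\Delta_n<(1-\rho)\eta. \tag{3.6}
$$

Since $\|e_n\|\le1$, it follows that $\{x_n\}_{n\in J}$ is bounded. Suppose that $J$ is infinite, and choose an infinite subset along which $x_n\rightharpoonup\hat x$ and $d(x_n)\to r$. All limits in this step are taken along that subset.

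By (a), $y_n-v_n=\sigma_n(Qx_n-v_n)\to0$. Together with (3.2) and (a), this gives

$$
d(w_n)\le d(y_n)\le d(v_n)+o(1)\le r+o(1). \tag{3.7}
$$

On the other hand, $s_n\to0$ and the tails of $\sum_j\varepsilon_j$ tend to zero, so (3.5) gives $d(x_{n+1})\ge\max\{2\eta,r\}-o(1)$. Therefore

$$
\begin{aligned}
c^2\|x_n-w_n\|^2&\le\beta_n(1-\beta_n)\|x_n-w_n\|^2\\
&=\beta_nd(x_n)^2+(1-\beta_n)d(w_n)^2-d(x_{n+1})^2\\
&\le r^2-\max\{2\eta,r\}^2+o(1).
\end{aligned}
$$

Thus $r\ge2\eta$ and $w_n-x_n\to0$. In particular $d(w_n)\to r$, and (3.7) forces $d(v_n)\to r$.

By (b), $\hat x\in\Xi\cap\Gamma$ and $v_n-x_n\to0$, so $y_n-x_n\to0$. Hence $y_n\rightharpoonup\hat x$ and $c\|y_n-Sy_n\|\le\|y_n-w_n\|\to0$. Lemma 2.1(i) yields $S\hat x=\hat x$, so $\hat x\in\Omega$.

Finally, $e_n\rightharpoonup(\hat x-\bar x)/r$, and (2.4) gives

$$
\lim\Delta_n=(1-\rho)r-\frac1r\langle Q\bar x-\bar x,\hat x-\bar x\rangle\ge2(1-\rho)\eta .
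$$

This contradicts (3.6).

*Step 4. The sequences converge to $\bar x$.*

Fix $\eta>0$ and take $N$ larger than every element of $J$. By (3.5) and induction,

$$
b_n\le\max\Bigl\{2\eta,\ b_N-(1-\rho)\eta\sum_{j=N}^{n-1}s_j\Bigr\},\qquad\forall n\ge N .
$$

Since $\sum_j s_j\ge c\sum_j\sigma_j=\infty$, we have $d(x_n)\le b_n\le2\eta$ for large $n$. As $\eta$ is arbitrary, $x_n\to\bar x$. Then $v_n\to\bar x$ by (a), $y_n\to\bar x$ by (3.1), and $z_n\to\bar x$ by (2.5). $\square$

**Corollary 3.1.** *Under* (H) *and* (C1)–(C5)*, Algorithms 3.1 and 3.2 satisfy $\|y_n-z_n\|\to0$. In particular, Theorem CY and* [7, Theorem 3.2] *hold, and under their hypotheses both sides of each equivalence are true.*

*Proof.* The sequences $\{y_n\}$ and $\{z_n\}$ have the same strong limit, and the hypotheses of both theorems include (H) and (C1)–(C5). $\square$

**Remark 3.1.** The proof differs from the earlier arguments in the following ways.

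(i) We never estimate $y_{n+1}-y_n$ or $z_{n+1}-z_n$. This removes Step 2 of the proof in [7], and with it Suzuki's lemma and the conditions (1.2). Weak closedness of $D$ replaces the maximal monotonicity argument.

(ii) Maingé's argument [13, 14] selects indices at which the distance does not decrease. An eventually decreasing distance then needs a separate argument, completed by Xu's lemma. The set $J$ also selects indices at which the distance decreases too slowly. One argument therefore covers both situations, and the induction in Step 4 replaces both lemmas.

(iii) Inequality (3.4) concerns the distance rather than its square, and it has no remainder depending on a bound for the iterates. Boundedness is needed only on $J$, where it is immediate from (3.6). The coefficient is $1-\rho$, in place of $1-2\rho$ in [7], which is why every $\rho<1$ is allowed.

(iv) Convergence without conditions such as (1.2) is already known for related schemes [14–16]. We do not claim that our weaker hypotheses are out of reach of those methods, once they are adapted to the regularization error and to the position of $Q$ inside $S$.

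## 4 Convergence of the hybrid viscosity methods

The two remaining algorithms of [7] apply $T_n$ twice. Again $x_0\in C$ is arbitrary.

**Algorithm 4.1.** With weights $\tau_n\in[0,1-\sigma_n]$,

$$
\begin{cases}
z_n=T_nx_n,\\
y_n=\sigma_nQx_n+\tau_nT_nz_n+(1-\sigma_n-\tau_n)Gz_n,\\
x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n .
\end{cases}
$$

**Algorithm 4.2.**

$$
\begin{cases}
u_n=Gx_n,\qquad \tilde u_n=T_nu_n,\\
y_n=\sigma_nQx_n+(1-\sigma_n)T_n\tilde u_n,\\
x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n .
\end{cases}
$$

**Theorem 4.1.** *Assume* (H) *and* (C1)–(C5)*, and for Algorithm 4.1 assume also that $\limsup_n\tau_n<1$. Then all the sequences generated by either of Algorithms 4.1 and 4.2 converge strongly to $\bar x=P_\Omega Q\bar x$. The pair $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves* (1.1).

*Proof.* The proof that $x_n,y_n\to\bar x$ in Theorem 3.1 used only the form (3.1), with $v_n\in C$ satisfying (a) and (b). It suffices to verify these properties, since convergence of $z_n$, $u_n$ and $\tilde u_n$ then follows from (2.5). As before, we may discard finitely many indices.

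*Algorithm 4.1.* We may assume that $\sigma_n<1$ and that $\theta_n=\tau_n/(1-\sigma_n)\le\theta$ for some $\theta<1$. Then (3.1) holds with

$$
v_n=\theta_nT_nz_n+(1-\theta_n)Gz_n .
$$

By (2.5),

$$
0\le(1-\theta)\bigl(d(z_n)-d(Gz_n)\bigr)\le d(z_n)+\varepsilon_n-d(v_n). \tag{4.1}
$$

Together with $d(z_n)\le d(x_n)+\varepsilon_n$, this gives (3.3), and hence (a).

Under the hypotheses of (b), we obtain $d(z_n)\to r$ from (3.3), and then $d(Gz_n)\to r$ from (4.1). Lemma 2.2(ii), applied to $x_n$, gives $z_n-x_n\to0$ and $\hat x\in\Gamma$. Lemma 2.2(i), applied to $z_n$, gives $Gz_n-z_n\to0$ and $\hat x\in\Xi$. The mappings $T_n$ have a common Lipschitz constant because $\{\lambda_n\}$ and $\{\alpha_n\}$ are bounded. Hence $T_nz_n-z_n=T_nz_n-T_nx_n\to0$, and so $v_n-x_n\to0$.

*Algorithm 4.2.* Here $v_n=T_n\tilde u_n$, and (2.5) gives

$$
d(v_n)\le d(\tilde u_n)+\varepsilon_n\le d(u_n)+2\varepsilon_n\le d(x_n)+2\varepsilon_n .
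$$

This proves (a). Under the hypotheses of (b), all four distances tend to $r$. Three successive applications of Lemma 2.2 show that $u_n-x_n$, $\tilde u_n-u_n$ and $v_n-\tilde u_n$ tend to zero, and that $\hat x\in\Xi\cap\Gamma$. $\square$

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, $\|x_n-z_n\|\to0$ for Algorithm 4.1 and $\|\tilde u_n-u_n\|\to0$ for Algorithm 4.2. In particular,* [7, Theorems 4.1 and 4.2] *hold.*

*Proof.* In each case the two sequences have the same strong limit. The cited theorems assert that strong convergence to $\bar x$ is equivalent to the vanishing of the respective residual, and that $\bar x$ yields a solution of (1.1). Their hypotheses include those of Theorem 4.1, so both sides of each equivalence are true. $\square$

**Remark 4.1.** Besides (1.2) and the restriction $\rho<\frac12$, Theorem 4.1 dispenses with the condition $\tau_{n+1}-\tau_n\to0$ of [7, Theorem 4.1].

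## References

1. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375–390 (2008)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
4. Xu, HK: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Probl. **26**, 105018 (2010)
5. Yao, Y, Liou, YC, Kang, SM: Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method. Comput. Math. Appl. **59**, 3472–3480 (2010)
6. Ceng, LC, Guu, SM, Yao, JC: Finding common solutions of a variational inequality, a general system of variational inequalities, and a fixed-point problem via a hybrid extragradient method. Fixed Point Theory Appl. **2011**, Article ID 626159 (2011)
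7. Ceng, LC, Yao, JC: Relaxed and hybrid viscosity methods for general system of variational inequalities with split feasibility problem constraint. Fixed Point Theory Appl. **2013**, 43 (2013)
8. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
9. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
10. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227–239 (2005)
11. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. (2) **66**, 240–256 (2002)
12. Saejung, S, Wongchan, K: A note on Ceng–Wang–Yao's result. Math. Methods Oper. Res. (2011). doi:10.1007/s00186-010-0339-9
13. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
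14. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. J. Nonlinear Anal. Optim. **3**, 67–77 (2012)
15. Saejung, S, Wongchan, K: Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces. Abstr. Appl. Anal. **2013**, Article ID 174302 (2013)
16. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
17. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
18. He, S, Yang, C: Solving the variational inequality problem defined on intersection of finite level sets. Abstr. Appl. Anal. **2013**, Article ID 942315 (2013)
19. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
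20. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, 459–470 (1977)
21. Yamada, I, Ogura, N: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
22. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
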